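\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Elementary Proof of a Characterization of Pareto Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c characterized the Pareto distribution by the property that the larger of two independent observations, divided by the smaller, is distributed as a single observation. They deduced this from a theorem of Puri and Rubin. We give a self-contained proof of about one page, based on the triangle inequality and Fubini's theorem. It applies to every continuous distribution, with or without a density.
\end{abstract}

{\small \textbf{keywords:} Pareto distribution, exponential distribution, characterization, absolute difference, equilibrium distribution

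\textbf{MSC(2020):} 62E10, 60E05}

\section{Introduction}

A goodness of fit test can be built from two statistics which are equally distributed under the null hypothesis. To know which alternatives such a test detects, one has to find all distributions for which the equality holds.

For the Pareto family, Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c \cite{OJM} used the statistics $X$ and $\max\{X/Y,Y/X\}$. Both of their tests rest on their Theorem 2.1, which states that this pair characterizes the family among absolutely continuous distributions. Its proof takes logarithms and quotes the result of Puri and Rubin \cite{PuriRubin} on i.i.d.\ variables $U,V$ for which $|U-V|$ is distributed as $U$. All the difficulty lies in that result.

The Puri--Rubin problem has been revisited several times, see e.g.\ \cite{Stadje} and the comments in \cite{RaoShanbhag}. It is usually solved through the theorem of Lau and Rao \cite{LauRao} on the integrated Cauchy functional equation. Other proofs of that theorem are given in \cite{Alzaid}, \cite{RamLau}.

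A related subject is the reflected random walk $Z_{n+1}=|Z_n-V_{n+1}|$. Its stationary distribution was computed in \cite{Feller}, \cite{Knight}, and uniqueness is treated in \cite{Leguesdron}, \cite{PeigneWoess}. Lu and Nowicki \cite{LuNowicki} show that a step of this walk does not increase the Wasserstein distance, and they find the fixed points of an associated nonlinear operator by means of characteristic functions. These are the works closest to ours in method.

Here we prove the characterization without using any of these results. Section 2 contains the theorem and its complete proof. In section 3 we compare the proof with the earlier ones and say where its ingredients come from.

\section{The Characterization and its Proof}

As in \cite{OJM}, $\mathcal{P}$ denotes the family of Pareto distribution functions
\begin{equation*}
F(x)=1-x^{-\alpha},\;\; x\geq 1,\;\;\alpha>0.
\end{equation*}
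The following statement contains Theorem 2.1 of \cite{OJM}, where absolute continuity is assumed.

\begin{theorem}\label{main}
Suppose that $X$ and $Y$ are independent non-negative random variables with a common continuous distribution function $F$. Then $\max\{\frac{X}{Y},\frac{Y}{X}\}$ has distribution function $F$ if and only if $F\in\mathcal{P}$.
\end{theorem}

\noindent\textbf{Proof.} Since $F$ is continuous, the ratios are defined almost surely. Each of the two conditions implies $X\geq 1$ almost surely, so we assume this. Put $U=\ln X$ and $V=\ln Y$. Their distribution function $H$ is continuous and vanishes on $(-\infty,0]$. We have to show that $|U-V|$ is distributed as $U$ exactly when $1-H(t)=e^{-\alpha t}$, $t\geq 0$, for some $\alpha>0$.

If $H$ has this form, then for $t\geq 0$
\begin{equation*}
P\{|U-V|>t\}=2P\{U>V+t\}=2e^{-\alpha t}Ee^{-\alpha V}=e^{-\alpha t}.
\end{equation*}
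Conversely, let $|U-V|$ be distributed as $U$. Conditioning on $V$ gives
\begin{equation}\label{eqH}
H(t)=EH(V+t)-EH(V-t),\;\;t\geq 0.
\end{equation}
We find a second solution $G$ of this equation and show that $G=H$.

\medskip
\noindent\emph{Step 1: a second solution.} Choose $a>0$ with $H(a)\geq\frac34$. For $t\geq 0$,
\begin{equation*}
1-H(t)=2P\{U>V+t\}\geq 2P\{V\leq a,\;U>a+t\}\geq\tfrac32\,(1-H(t+a)),
\end{equation*}
so $1-H$ decays exponentially and $0<\mu=EU<\infty$. With $t^+=\max(t,0)$, define
\begin{equation*}
G(t)=\frac1\mu\int\limits_0^{t^+}(1-H(s))\,ds=\frac1\mu\,E\min(U,t^+),\;\;t\in\mathbb{R}.
\end{equation*}
This is a continuous distribution function, and $1-G$ also decays exponentially. Considering the cases $U\leq t$ and $U>t$, we see that
\begin{equation*}
\min(U,t)=\min(U,V+t)-\min(V,(U-t)^+),\;\;t\geq 0.
\end{equation*}
Take expectations, interchange $U$ and $V$ in the last term, and divide by $\mu$. The result is
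\begin{equation}\label{eqG}
G(t)=EG(V+t)-EG(V-t),\;\;t\geq 0.
\end{equation}

\medskip
\noindent\emph{Step 2: the two solutions agree at $V$.} The function $D=H-G$ is bounded, continuous and integrable, and it vanishes on $(-\infty,0]$. By \eqref{eqH}, \eqref{eqG} and the triangle inequality,
\begin{equation}\label{tri}
|D(t)|\leq E|D(V+t)|+E|D(V-t)|,\;\;t\geq 0.
\end{equation}
The two sides of \eqref{tri} have the same finite integral over $[0,\infty)$. Indeed, by Fubini's theorem the integral of the right side is
\begin{equation*}
E\bigg(\int\limits_V^\infty|D(s)|\,ds+\int\limits_{-\infty}^V|D(s)|\,ds\bigg)=\int\limits_0^\infty|D(s)|\,ds.
\end{equation*}
Both sides are continuous in $t$, the right one by bounded convergence. Hence \eqref{tri} is an equality for every $t\geq 0$. At $t=0$ it reads $0=2E|D(V)|$, so $D(V)=0$ almost surely.

\medskip
\noindent\emph{Step 3: they agree everywhere.} Otherwise, let $I$ be a component interval, possibly unbounded, of the open set $\{t:D(t)\neq 0\}$. By step 2, $P\{V\in I\}=0$. So $H$ is constant on $I$, and $D=H-G$ is monotone there. But $D$ tends to zero at both ends of $I$, because it is continuous and vanishes at $\pm\infty$. Therefore $D=0$ on $I$, a contradiction.

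\medskip
Thus $H=G$, that is, $\mu H(t)=\int_0^t(1-H(s))\,ds$ for $t\geq 0$. Hence $\mu H'=1-H$ on $(0,\infty)$ and $H(0)=0$, which gives $1-H(t)=e^{-t/\mu}$. $\hfill\Box$

\medskip
Continuity cannot be omitted, as one of the discrete solutions known from \cite{PuriRubin} shows.

\begin{example}
Let $X$ and $Y$ be independent and take the values $1$ and $2$ with equal probabilities. Then $\max\{\frac XY,\frac YX\}$ equals $1$ if $X=Y$ and $2$ otherwise, so it is distributed as $X$.
\end{example}

\section{Comparison with Earlier Proofs}

The argument above includes a proof of the continuous case of the Puri--Rubin theorem, which \cite{OJM} takes as given. It should therefore be compared with the other routes to that theorem, counting the results on which they depend.

\begin{itemize}
\item \emph{The integrated Cauchy functional equation.} The function $S=1-H$ satisfies $S(t)=2\int_0^\infty S(t+v)\,dH(v)$. The Lau--Rao theorem describes the non-negative solutions of such an equation as exponentials multiplied by periodic functions, and one then shows that the periodic factor is constant. The deduction is short, but the Lau--Rao theorem needs either a longer analytic argument \cite{LauRao}, \cite{RamLau}, or an infinite exchangeable sequence and de Finetti's theorem \cite{Alzaid}. Our proof compares just two explicit solutions, and periodic factors do not arise.

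\item \emph{Characteristic functions.} The hypothesis is equivalent to $|\varphi|^2={\rm Re}\,\varphi$, where $\varphi$ is the characteristic function of $U$. This only confines the values of $\varphi$ to a circle, and further analysis is needed to identify it; cf.\ \cite{LuNowicki}. Our proof uses no transforms.

\item \emph{The reflected random walk.} Equations \eqref{eqH} and \eqref{eqG} say that $H$ and $G$ are stationary for the walk whose steps are distributed as $V$. So $H=G$ also follows from the uniqueness theorem for non-lattice steps. In \cite[Section 4]{PeigneWoess} that theorem is obtained from the almost sure contraction of trajectories. Steps 2 and 3 replace it, with no iteration and no limit theorem for the walk.
\end{itemize}

Several of our ingredients are known. The function $G$ is the equilibrium distribution of renewal theory, and it is classical that $G=H$ characterizes the exponential distribution, see e.g.\ \cite{PitmanRoss}. Equation \eqref{eqG} is the stationarity formula of \cite{Feller}, \cite{Knight}, which step 1 verifies directly. The integral of $|H-G|$ is the Wasserstein distance between $H$ and $G$, so the integrated triangle inequality in step 2 is a form of the non-expansion property in \cite{LuNowicki}.

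The step we have not seen elsewhere is to evaluate the resulting pointwise equality at $t=0$. It shows at once that the two stationary distribution functions agree at $V$. This is enough here because one of them is the distribution function of $V$ itself.

\section{Conclusion}

The characterization behind the tests of \cite{OJM} follows from one inequality whose two sides have equal integrals. The proof assumes neither a density nor any moments, and it relies on no other characterization theorem. It covers all continuous distributions, which is the class for which those tests were formulated.

\end{document}
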